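# A Short Proof of Nearly Minimax Optimal Regret for Linear Mixture Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gu and Szepesvári (2020) proved that their algorithm UCRL-VTR⁺ has regret $\tilde O(\sqrt{d^2H^2+dH^3}\sqrt T+d^2H^3+d^3H^2)$ on episodic linear mixture Markov decision processes (MDPs), where $d$ is the dimension, $H$ the horizon and $T$ the number of steps. We give a short proof of this theorem, including the self-normalized concentration inequality behind it, with the algorithm and its constants unchanged. The proof rests on two observations. First, each increment of the squared self-normalized norm is a convex combination of two scalar terms, so the concentration inequality follows from Hoeffding's lemma. Second, the optimistic values along an episode form a bounded supermartingale, so their expected total variance is at most $H^2$, however large the bonuses are. The argument also reduces the lower-order terms to $d^{5/2}H^2$.

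## 1 Introduction

Linear mixture MDPs are a basic model of reinforcement learning with function approximation. Their transition kernels are unknown linear combinations of $d$ known kernels, and can be learned by regressing on next-state values (Ayoub et al., 2020). Zhou, Gu and Szepesvári (2020), henceforth ZGS, weighted this regression by estimated variances. Their main theorem says that, with probability at least $1-5\delta$, the resulting algorithm UCRL-VTR⁺ satisfies

$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{d^2H^2+dH^3}\,\sqrt T+d^2H^3+d^3H^2\Big),\qquad T=KH. \tag{1.1}$$

For $d\ge H$ and large $T$, this matches their lower bound $\Omega(dH\sqrt T)$ up to logarithmic factors.

Their proof has to close two feedback loops. A self-normalized martingale is bounded in terms of its own past size, and the sum of variances is bounded in terms of the bonuses, which depend on that same sum. This suggests a question:

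> *Can UCRL-VTR⁺ be analyzed with neither loop, using only elementary scalar inequalities?*

We show that it can. Our contributions are the following.

- We prove a sharper form of the Bernstein-type inequality of ZGS (their Theorem 4.1) from one identity and the convexity of the exponential. There is no truncation, tuning parameter or union bound over time.
- We bound the total variance of the optimistic values directly. This removes the comparison with the value of the executed policy, the high-probability total variance lemma, and the recursion between variances and bonuses.
- We deduce (1.1) with probability $1-3\delta$ and with the single lower-order term $d^{5/2}H^2$.

The only probabilistic inequalities we quote are Hoeffding's lemma and those of Markov and Ville. The lower bound and the discounted result of ZGS are separate theorems, which we do not revisit.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the two tools, and Section 5 the algorithm and its regret bound. The appendices contain complete proofs.

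**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The point of $[a,b]$ nearest to $x$ is $[x]_{[a,b]}$. The symbol $\tilde O$ hides constants and logarithmic factors. Throughout, $\delta\in(0,1)$.

## 2 Related Work

**Self-normalized concentration.** Abbasi-Yadkori et al. (2011) treat sub-Gaussian noise. ZGS obtain variance dependence by refining a recursion of Dani et al. (2008). The shortest earlier route to their inequality that we know is that of Martinez-Taboada et al. (2026). It applies the Hilbert-space $\cosh$ inequality of Pinelis (1994) and then tunes an exponent to the time horizon. Our proof needs neither step, although theirs also covers unbounded noise. Akhavan et al. (2025) and Janz (2026) prove related inequalities normalized by the predictable covariance.

**Confidence sets from online regression.** Our identity (4.2) is a rearrangement of the known one-step regret equality for online ridge regression. Pairing regression regret with a scalar supermartingale is also an established idea (Dekel et al., 2012; Chen et al., 2026). The closest work is Jun and Kim (2024), who obtain a squared radius of the same shape as (4.1). In their result a sub-Gaussian parameter takes the place of the variance, and the data are reweighted to keep each leverage at most $1/2$. We instead read the leverage as the weight of a convex combination. This gives variance dependence for ordinary ridge regression from a single supermartingale.

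**Total variance arguments.** Following Azar et al. (2017), ZGS compare the optimistic values with the values of the executed policy, whose total variance is bounded by a lemma of Jin et al. (2018). Other analyses telescope the squared optimistic values, and obtain a variance bound that contains the sum of bonuses (Zhang et al., 2021; Zhou and Gu, 2022; R. Zhou et al., 2026). Closest to our argument, Zamir et al. (2026) telescope the squared *optimal* value in expectation, using that Bellman gaps are nonnegative. We use optimism to supply the same sign condition for the estimated values. Accounting for regret through per-episode conditional expectations is familiar from tabular work such as Efroni et al. (2019).

## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is countable and the action space is finite. Stage $h\in[H]$ has a known reward $r_h(s,a)\in[0,1]$ and an unknown kernel $\mathbb P_h$. We write $[\mathbb P_hV](s,a)=\sum_{s'}\mathbb P_h(s'|s,a)V(s')$, and $V_h^\pi$ for the expected reward of policy $\pi$ from stage $h$ on. The optimal values satisfy

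$$V^*_{H+1}=0,\qquad Q_h^*=r_h+\mathbb P_hV^*_{h+1},\qquad V_h^*=\max_aQ_h^*(\cdot,a).$$

In episode $k$ the environment selects $s_1^k$, possibly depending on the past. The agent follows a policy $\pi^k$, generating states $s_h^k$ and actions $a_h^k$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Definition 3.1** (Ayoub et al., 2020; ZGS). The MDP is a *$B$-bounded linear mixture MDP* if $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ with $\|\theta_h^*\|_2\le B$. Here $\phi$ is a known $\mathbb R^d$-valued map such that $\phi_V(s,a):=\sum_{s'}\phi(s'|s,a)V(s')$ has Euclidean norm at most $1$ for every $V:\mathcal S\to[0,1]$.

In particular, $\mathbb P_hV=\langle\phi_V,\theta_h^*\rangle$ for every bounded $V$.

**Ridge regression.** For $\lambda>0$, the *ridge pair* of the data $(x_i,y_i)_{i\le t}$ is

$$Z_t=\lambda I+\sum_{i\le t}x_ix_i^\top,\qquad \mu_t=Z_t^{-1}\sum_{i\le t}y_ix_i.$$

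The *leverage* of the $t$-th point is $q_t=\|x_t\|^2_{Z_t^{-1}}\in[0,1)$.

## 4 Challenges and Technical Tools

Each feedback loop arises when a favorable sign goes unused. This section recovers the two signs.

### 4.1 A Variance-Aware Self-Normalized Inequality

**Theorem 4.1.** *Let $(\mathcal G_t)_{t\ge1}$ be a filtration, let $x_t\in\mathbb R^d$ be $\mathcal G_t$-measurable, and let $\eta_t\in\mathbb R$ be $\mathcal G_{t+1}$-measurable. Suppose that, for positive constants $R,\sigma,L$,*

$$|\eta_t|\le R,\qquad \mathbb E[\eta_t|\mathcal G_t]=0,\qquad \mathbb E[\eta_t^2|\mathcal G_t]\le\sigma^2,\qquad \|x_t\|_2\le L.$$

*Fix $\mu^*\in\mathbb R^d$, put $y_t=\langle\mu^*,x_t\rangle+\eta_t$, and define*

$$\rho_t=\sqrt{2\sigma^2d\log\big(1+tL^2/(d\lambda)\big)+2R^2\log(1/\delta)}. \tag{4.1}$$

*With probability at least $1-\delta$, for all $t\ge0$,*

$$\Big\|\sum_{i\le t}\eta_ix_i\Big\|_{Z_t^{-1}}\le\rho_t,\qquad \|\mu_t-\mu^*\|_{Z_t}\le\rho_t+\sqrt\lambda\,\|\mu^*\|_2.$$

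*Proof.* See Appendix A.1. ∎

The proof starts from an identity. For $S_t=\|\sum_{i\le t}\eta_ix_i\|^2_{Z_t^{-1}}$ and a $\mathcal G_t$-measurable scalar $p_t$,

$$S_t-S_{t-1}=q_t\,\eta_t^2+(1-q_t)\,(2p_t\eta_t-p_t^2). \tag{4.2}$$

The recursion of ZGS drops the term $-p_t^2$, and must then control $p_t$ through $S_{t-1}$. If the term is kept, Hoeffding's lemma handles the second summand for every value of $p_t$. The variance is needed only for the first summand.

**Remark 4.2.** Under the same hypotheses, ZGS obtain the radius

$$8\sigma\sqrt{d\log(1+tL^2/(d\lambda))\log(4t^2/\delta)}+4R\log(4t^2/\delta),\qquad t\ge1.$$

This exceeds $\rho_t$, because $\log(4t^2/\delta)\ge\max\{1,\log(1/\delta)\}$. Thus Theorem 4.1 implies their inequality.

### 4.2 Total Variance of a Bounded Supermartingale

The second tool is a classical fact.

**Lemma 4.3.** *If $U_1,\dots,U_{n+1}$ is a $[0,H]$-valued supermartingale for a filtration $(\mathcal F_h)$, then*

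$$\mathbb E\sum_{h=1}^n\operatorname{Var}(U_{h+1}|\mathcal F_h)\le H^2.$$

*Proof.* See Appendix A.2. ∎

The size of the drift plays no role. Rewards and optimistic bonuses both raise the current value relative to the expected next value, so the lemma applies directly to the algorithm's estimates.

## 5 Optimal Exploration for Episodic MDPs

### 5.1 The Algorithm

We restate UCRL-VTR⁺ with the parameters of ZGS. Set $\lambda=1/B^2$, $\ell_k=\log(4k^2H/\delta)$, and

$$\begin{aligned}
\hat\beta_k&=8\sqrt{d\,\ell_k\log(1+k/\lambda)}+4\sqrt d\,\ell_k+1,\\
\check\beta_k&=8d\sqrt{\ell_k\log(1+k/\lambda)}+4\sqrt d\,\ell_k+1,\\
\tilde\beta_k&=8H^2\sqrt{d\,\ell_k\log(1+kH^4/(d\lambda))}+4H^2\ell_k+1.
\end{aligned}$$

Episode $k$ has three steps.

**Regression.** For each $h$, use the records of earlier episodes to form

- the ridge pair $(\hat\Sigma_{k,h},\hat\theta_{k,h})$ of $(\phi_{j,h}/\bar\sigma_{j,h},\ y_{j,h}/\bar\sigma_{j,h})_{j<k}$;
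- the ridge pair $(\tilde\Sigma_{k,h},\tilde\theta_{k,h})$ of $(\psi_{j,h},\ y_{j,h}^2)_{j<k}$.

**Optimistic planning.** Put $V_{k,H+1}=0$. For $h=H,\dots,1$, let

$$Q_{k,h}=\min\Big\{H,\ r_h+\langle\hat\theta_{k,h},\phi_{V_{k,h+1}}\rangle+\hat\beta_k\|\phi_{V_{k,h+1}}\|_{\hat\Sigma_{k,h}^{-1}}\Big\},\qquad V_{k,h}=\max_aQ_{k,h}(\cdot,a).$$

Execute the greedy policy $\pi^k$.

**Variance estimation.** At stage $h$, record

$$\phi_{k,h}=\phi_{V_{k,h+1}}(s_h^k,a_h^k),\qquad \psi_{k,h}=\phi_{V_{k,h+1}^2}(s_h^k,a_h^k),\qquad y_{k,h}=V_{k,h+1}(s_{h+1}^k),$$

and the weight $\bar\sigma_{k,h}=\sqrt{\max\{H^2/d,\ \bar v_{k,h}+E_{k,h}\}}$, where

$$\begin{aligned}
\bar v_{k,h}&=\big[\langle\psi_{k,h},\tilde\theta_{k,h}\rangle\big]_{[0,H^2]}-\big[\langle\phi_{k,h},\hat\theta_{k,h}\rangle\big]_{[0,H]}^2,\\
E_{k,h}&=\min\big\{H^2,\ \tilde\beta_k\|\psi_{k,h}\|_{\tilde\Sigma_{k,h}^{-1}}\big\}+\min\big\{H^2,\ 2H\check\beta_k\|\phi_{k,h}\|_{\hat\Sigma_{k,h}^{-1}}\big\}.
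\end{aligned}$$

### 5.2 Regret Upper Bound

**Theorem 5.1.** *Let $T=KH$ and $\iota=\max\{\ell_K,\ \log(1+KH^4B^2)\}$. There is an absolute constant $C$ such that, on every $B$-bounded linear mixture MDP, with probability at least $1-3\delta$, UCRL-VTR⁺ satisfies*

$$\mathrm{Regret}(K)\le C\Big(\iota^{3/2}\sqrt{d^2H^2+dH^3}\,\sqrt T+\iota^3d^{5/2}H^2\Big).$$

*Proof sketch.* Theorem 4.1 shows that the confidence ellipsoids are valid. The regret of an episode is then at most the expected sum of its Bellman residuals. Up to constants and logarithms, each residual is at most

$$\sqrt d\,w\sqrt{v+H^2/d}+d^{3/2}Hw^2,$$

where $v$ is the variance of the next optimistic value and $w$ is a normalized confidence width. By Lemma 4.3, the variances sum to at most $H^2$ per episode in expectation. The squared widths sum to $\tilde O(dH)$ over the whole run. Cauchy–Schwarz combines the two bounds. Appendix B gives the full proof. ∎

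**Remark 5.2.** Since $d^{5/2}H^2\le d^3H^2$, Theorem 5.1 implies (1.1) for all $d,H,K$. For $d\ge H$, it gives regret $\tilde O(dH\sqrt T)$ once $T\ge d^3H^2$. The corresponding condition stated by ZGS is $T\ge d^4H^2+d^3H^3$.

## 6 Conclusion and Future Work

The regret bound of UCRL-VTR⁺ follows from a convex-combination identity for ridge regression and the supermartingale property of optimistic values. The remaining term $d^{5/2}H^2$ comes from the variance offset $E_{k,h}$. It would be interesting to know whether the same two observations shorten the analysis of horizon-free algorithms, such as that of Zhou and Gu (2022), which use finer weights and higher moments.

## Appendix A. Proofs of the Results in Section 4

We use two standard facts.

- **Hoeffding's lemma** (Hoeffding, 1963). If $|\eta|\le R$ and $\mathbb E[\eta|\mathcal G]=0$, then $\mathbb E[e^{a\eta}|\mathcal G]\le e^{a^2R^2/2}$ for every $\mathcal G$-measurable real $a$.
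- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale with initial value $1$ ever reaches $1/\delta$ with probability at most $\delta$.

We also need the usual elliptical potential bound (cf. Abbasi-Yadkori et al., 2011), whose proof we include.

**Lemma A.1.** *We have $\frac12\min\{1,\|x_t\|^2_{Z_{t-1}^{-1}}\}\le q_t<1$. If $\|x_i\|_2\le L$ for all $i\le t$, then*

$$\sum_{i\le t}q_i\le d\log\big(1+tL^2/(d\lambda)\big).$$

*Proof.* The formula $\det(A\pm xx^\top)=(1\pm\|x\|^2_{A^{-1}})\det A$ gives

$$1-q_t=\frac{\det Z_{t-1}}{\det Z_t}=\frac1{1+\|x_t\|^2_{Z_{t-1}^{-1}}},$$

which proves the first claim. Since $q\le-\log(1-q)$, we get $\sum_{i\le t}q_i\le\log\det(Z_t/\lambda)$. Now apply the AM–GM inequality to the eigenvalues of $Z_t/\lambda$, whose sum is at most $d+tL^2/\lambda$. ∎

### A.1 Proof of Theorem 4.1

Let $\xi_t=\sum_{i\le t}\eta_ix_i$ and $S_t=\|\xi_t\|^2_{Z_t^{-1}}$. Fix $t\ge1$, and put $u=Z_{t-1}^{-1}\xi_{t-1}$ and $p_t=\langle u,x_t\rangle$. Then

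$$\xi_t=Z_tu+(\eta_t-p_t)x_t,\qquad \|u\|_{Z_t}^2=S_{t-1}+p_t^2.$$

Expanding the squared norm gives

$$S_t=S_{t-1}+p_t^2+2p_t(\eta_t-p_t)+q_t(\eta_t-p_t)^2,$$

which rearranges to (4.2). Both $p_t$ and $q_t\in[0,1)$ are $\mathcal G_t$-measurable. By convexity of the exponential,

$$\begin{aligned}
\mathbb E\big[e^{(S_t-S_{t-1})/(2R^2)}\,\big|\,\mathcal G_t\big]
&\le q_t\,\mathbb E\big[e^{\eta_t^2/(2R^2)}\,\big|\,\mathcal G_t\big]+(1-q_t)\,\mathbb E\big[e^{(2p_t\eta_t-p_t^2)/(2R^2)}\,\big|\,\mathcal G_t\big]\\
&\le q_t(1+\sigma^2/R^2)+(1-q_t)\\
&\le e^{q_t\sigma^2/R^2}.
\end{aligned}$$

The second line uses $e^{z/2}\le1+z$ on $[0,1]$, and Hoeffding's lemma with $a=p_t/R^2$.

Hence $\exp\big(S_t/(2R^2)-(\sigma^2/R^2)\sum_{i\le t}q_i\big)$ is a nonnegative supermartingale with initial value $1$. By Ville's inequality and Lemma A.1, with probability at least $1-\delta$, for all $t\ge0$,

$$S_t\le2\sigma^2\sum_{i\le t}q_i+2R^2\log(1/\delta)\le\rho_t^2.$$

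The second assertion follows from $\mu_t-\mu^*=Z_t^{-1}(\xi_t-\lambda\mu^*)$ and $Z_t\succeq\lambda I$. ∎

### A.2 Proof of Lemma 4.3

Let $m_h=\mathbb E[U_{h+1}|\mathcal F_h]$. Since $m_h\le U_h\le H$,

$$\operatorname{Var}(U_{h+1}|\mathcal F_h)=\mathbb E[(H-U_{h+1})^2|\mathcal F_h]-(H-m_h)^2\le\mathbb E[(H-U_{h+1})^2|\mathcal F_h]-(H-U_h)^2.$$

After taking expectations, the sum over $h$ telescopes to at most $\mathbb E(H-U_{n+1})^2\le H^2$. ∎

## Appendix B. Proof of the Main Result in Section 5

Given the history through $(s_h^k,a_h^k)$, the response $y_{k,h}$ has mean and variance

$$m_{k,h}=\langle\phi_{k,h},\theta_h^*\rangle,\qquad v_{k,h}=\langle\psi_{k,h},\theta_h^*\rangle-m_{k,h}^2.$$

Call episode $k$ *good* if, for every $h\in[H]$,

$$\|\hat\theta_{k,h}-\theta_h^*\|_{\hat\Sigma_{k,h}}\le\hat\beta_k,\qquad \|\tilde\theta_{k,h}-\theta_h^*\|_{\tilde\Sigma_{k,h}}\le\tilde\beta_k.$$

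Whether an episode is good is determined before it starts.

### B.1 Confidence Sets

The first lemma is the standard optimism and variance-estimation step, as in ZGS.

**Lemma B.1.** *In a good episode $k$, for every $h$:*

1. $\min\{H,\ r_h+\mathbb P_hV_{k,h+1}\}\le Q_{k,h}\le r_h+\mathbb P_hV_{k,h+1}+2\hat\beta_k\|\phi_{V_{k,h+1}}\|_{\hat\Sigma_{k,h}^{-1}}$;
2. $0\le V_h^*\le V_{k,h}\le H$;
3. $v_{k,h}\le\bar\sigma_{k,h}^2\le v_{k,h}+H^2/d+2E_{k,h}$;
4. $\|\phi_{k,h}/\bar\sigma_{k,h}\|_2\le\sqrt d$ *and* $\|\psi_{k,h}\|_2\le H^2$.

*Proof.* Cauchy–Schwarz gives $|\langle\hat\theta_{k,h}-\theta_h^*,x\rangle|\le\hat\beta_k\|x\|_{\hat\Sigma_{k,h}^{-1}}$ for all $x$, which proves part 1. Part 2 follows by backward induction on $h$, since $Q_h^*\le H$.

By part 2, the first and second conditional moments of $y_{k,h}$ lie in $[0,H]$ and $[0,H^2]$. Clipping their estimates to these intervals cannot increase the errors. By Cauchy–Schwarz, the error in the second moment is therefore at most the first term of $E_{k,h}$. The error in the squared mean is at most the second term, because squaring is $2H$-Lipschitz on $[0,H]$ and $\hat\beta_k\le\check\beta_k$. Thus $|\bar v_{k,h}-v_{k,h}|\le E_{k,h}$, which gives part 3.

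Part 4 follows from part 2, Definition 3.1 and $\bar\sigma_{k,h}\ge H/\sqrt d$. ∎

The next proof uses the indicator device of ZGS, arranged as an induction as in Zhou and Gu (2022).

**Lemma B.2.** *With probability at least $1-2\delta$, every episode is good.*

*Proof.* Let $I_k$ be the indicator that episode $k$ is good. Fix $h$, and let $\mathcal G_k$ be generated by the history through $(s_h^k,a_h^k)$. Consider the two sequences of covariates and responses

$$\big(I_k\phi_{k,h}/\bar\sigma_{k,h},\ I_ky_{k,h}/\bar\sigma_{k,h}\big)_{k\ge1},\qquad \big(I_k\psi_{k,h},\ I_ky_{k,h}^2\big)_{k\ge1}.$$

By Lemma B.1, both satisfy the hypotheses of Theorem 4.1 with $\mu^*=\theta_h^*$. For the first, take $\sigma=1$ and $R=L=\sqrt d$. For the second, take $\sigma=R=L=H^2$. Apply the theorem to each with failure probability $\delta/H$. All $2H$ conclusions then hold with probability at least $1-2\delta$.

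On this event, suppose that all episodes before $k$ are good, which is vacuous for $k=1$. The ridge pairs of the two sequences at time $k-1$ are then those of the algorithm. So for every $h$,

$$\begin{aligned}
\|\hat\theta_{k,h}-\theta_h^*\|_{\hat\Sigma_{k,h}}&\le\sqrt{2d\log(1+k/\lambda)+2d\log(H/\delta)}+1\le\hat\beta_k,\\
\|\tilde\theta_{k,h}-\theta_h^*\|_{\tilde\Sigma_{k,h}}&\le H^2\sqrt{2d\log(1+kH^4/(d\lambda))+2\log(H/\delta)}+1\le\tilde\beta_k,
\end{aligned}$$

where we used $\ell_k\ge\max\{1,\log(H/\delta)\}$. Thus episode $k$ is good. ∎

### B.2 Proof of Theorem 5.1

Put $\beta=13\sqrt d\,\iota$. For $k\le K$, the definitions give

$$\hat\beta_k\le\beta,\qquad \check\beta_k\le\sqrt d\,\beta,\qquad \tilde\beta_k\le H^2\beta.$$

Define the Bellman residual and the normalized width by

$$\begin{aligned}
b_{k,h}&=V_{k,h}(s_h^k)-r_h(s_h^k,a_h^k)-m_{k,h},\\
w_{k,h}&=\min\Big\{1,\ \max\big\{\|\phi_{k,h}/\bar\sigma_{k,h}\|_{\hat\Sigma_{k,h}^{-1}},\ \|\psi_{k,h}\|_{\tilde\Sigma_{k,h}^{-1}}\big\}\Big\}.
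\end{aligned}$$

**Lemma B.3.** *In a good episode $k\le K$, for every $h$,*

$$b_{k,h}\le2\beta\,w_{k,h}\sqrt{v_{k,h}+H^2/d}+12\sqrt d\,H\beta^2w_{k,h}^2.$$

*Proof.* Drop the indices. If $w=1$, the claim follows from $b\le H$. Otherwise both norms in the definition of $w$ are at most $w$. Using $H\le\sqrt d\,\bar\sigma$, we get

$$E\le H^2\beta w+2H\sqrt d\,\beta w\bar\sigma\le3\sqrt d\,H\beta w\,\bar\sigma.$$

Part 3 of Lemma B.1 now gives $\bar\sigma^2\le v+H^2/d+6\sqrt d\,H\beta w\,\bar\sigma$, and hence

$$\bar\sigma\le\sqrt{v+H^2/d}+6\sqrt d\,H\beta w.$$

Since $a_h^k$ is greedy, part 1 of Lemma B.1 gives $b\le2\beta w\bar\sigma$. The claim follows. ∎

Write $\mathbb E_k$ for expectation given the history through $s_1^k$, and set

$$X_k=\sum_{h=1}^Hw_{k,h}^2,\qquad W=\sum_{k=1}^K\mathbb E_kX_k.$$

**Lemma B.4.** *With probability at least $1-3\delta$, every episode is good and $W\le10dH\iota$.*

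*Proof.* We always have $0\le X_k\le H$, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore $\mathbb E_ke^{-X_k/H}\le e^{-\mathbb E_kX_k/(2H)}$. By the tower rule,

$$\mathbb E\exp\Big(\frac W{2H}-\frac1H\sum_{k=1}^KX_k\Big)\le1.$$

Markov's inequality gives $W\le2\sum_kX_k+2H\log(1/\delta)$ with probability at least $1-\delta$.

On the event of Lemma B.2, part 4 of Lemma B.1 lets us apply Lemma A.1 to each of the $2H$ regressions. Each contributes at most $2d\iota$ to $\sum_kX_k$. Thus $\sum_kX_k\le4dH\iota$, and a union bound finishes the proof. ∎

*Proof of Theorem 5.1.* Condition on a history through $s_1^k$ for which episode $k$ is good, and put $U_h=V_{k,h}(s_h^k)\in[0,H]$. Given the history through stage $h$, the variable $U_{h+1}=y_{k,h}$ has mean $m_{k,h}\le H$ and variance $v_{k,h}$. By greediness and part 1 of Lemma B.1,

$$U_h\ge\min\{H,\ r_h(s_h^k,a_h^k)+m_{k,h}\}\ge m_{k,h}.$$

So $(U_h)$ is a supermartingale, and Lemma 4.3 yields

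$$\mathbb E_k\sum_{h=1}^Hv_{k,h}\le H^2. \tag{B.1}$$

By optimism and $U_{H+1}=0$,

$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\mathbb E_k\sum_{h=1}^H\big(U_h-r_h(s_h^k,a_h^k)-U_{h+1}\big)=\mathbb E_k\sum_{h=1}^Hb_{k,h}.$$

By Lemma B.3, Cauchy–Schwarz and (B.1), the right side is at most

$$2\beta\sqrt{(H^2+H^3/d)\,\mathbb E_kX_k}+12\sqrt d\,H\beta^2\,\mathbb E_kX_k.$$

On the event of Lemma B.4, this bound holds for every $k\le K$. Summing over $k$ and applying Cauchy–Schwarz again,

$$\begin{aligned}
\mathrm{Regret}(K)&\le2\beta\sqrt{K(H^2+H^3/d)\,W}+12\sqrt d\,H\beta^2W\\
&\le26\sqrt{10}\;\iota^{3/2}\sqrt{d^2H^2+dH^3}\,\sqrt T+20280\,\iota^3d^{5/2}H^2.\qquad∎
\end{aligned}$$

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Akhavan, A., Shidani, A., Ayoub, A. and Janz, D. (2025). Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982.
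- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. F. (2020). Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- Dani, V., Hayes, T. P. and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Dekel, O., Gentile, C. and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *JMLR* 13.
- Efroni, Y., Merlis, N., Ghavamzadeh, M. and Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. arXiv:1905.11527.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.
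- Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
- Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
- Jun, K.-S. and Kim, J. (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*; arXiv:2402.07341.
- Martinez-Taboada, D., Gonzalez, T. and Ramdas, A. (2026). Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. *ALT*; arXiv:2511.03606.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Zamir, G., Boone, V., Zurek, M. and Chen, Y. (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
- Zhang, Z., Ji, X. and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*; arXiv:2009.13503.
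- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
- Zhou, D., Gu, Q. and Szepesvári, C. (2020). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. arXiv:2012.08507.
- Zhou, R., Zhang, Z., Fazel, M. and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
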